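# On the Equilibrium of Nesterov's Momentum with Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Nesterov's accelerated gradient method with a constant learning rate, persistent gradient noise, and a momentum coefficient that tends to one. Its friction vanishes in this limit, so one might expect the noise to accumulate. We show that the method nevertheless has an equilibrium on non-convex objectives, and that this equilibrium is in general not a Gibbs distribution. For the high-resolution stochastic differential equation (SDE), we find the sharp threshold for the existence of the equilibrium and the critical growth exponent, $4/3$, for linear convergence. In equilibrium, the mean squared gradient is exactly half the variance of the noise, whatever the objective and the learning rate. For the algorithm itself, with mini-batch noise allowed, we prove a uniform bound on the risk and the same identity up to a vanishing error. In dimension one we compute the equilibrium at small learning rates. Its inverse temperature at each energy is twice the ratio of the mean curvature to the mean noise variance. Consequently, a sharp local minimum can capture almost all the mass from the global one.

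**Keywords:** non-convex optimization, Nesterov momentum, high-resolution SDE, Hessian-driven damping, invariant distribution, stochastic averaging

## 1 Introduction

Let $f(x)=\mathbb E_\zeta[f(x;\zeta)]$ be a non-convex objective on $\mathbb R^d$. With learning rate $s$ and independent samples $\zeta_k$, Nesterov's method reads
$$
x_k=y_k+\alpha_k(y_k-y_{k-1}),\qquad y_{k+1}=x_k-s\nabla f(x_k;\zeta_k),\qquad k\ge1. \tag{1.1}
$$
The classical schedule $\alpha_k=k/(k+3)$ is called NAG-C.

Shi [Shi21] analyzes stochastic gradient descent (SGD) with a fixed momentum coefficient $\alpha<1$ through an SDE. Under the Villani conditions, that SDE converges linearly to the Gibbs distribution
$$
\mu_{s,\alpha}\propto\exp\Big(-\frac{2f(x)+\|v\|^2}{\beta}\Big),\qquad \beta=\frac{s(1+\alpha)}{2(1-\alpha)}. \tag{1.2}
$$
Section 6 of that paper argues informally that Nesterov's momentum behaves much like the standard one under noise. It also writes down an SDE for NAG-C, without determining its long-time behavior. Along the NAG-C schedule $\beta$ tends to infinity, so (1.2) offers no candidate for a limit. This leads to our question.

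> **Does Nesterov's method with noise still have an equilibrium once its friction is gone? If so, which minima does it favor?**

### 1.1 Continuous-time approximation

Write $h=\sqrt s$. For noise of unit variance in each coordinate, the high-resolution SDE of [Shi21, Section 6.2] is
$$
\ddot X+\Big(\frac3t+h\nabla^2f(X)\Big)\dot X+\Big(1+\frac{3h}{2t}\Big)\nabla f(X)=\sqrt h\,\dot W .
$$
We start it at $t_0=3h/2$, as in [SDJS22]. The substitution $P=\dot X+h\nabla f(X)$, which goes back to [AABR02], gives
$$
dX=(P-h\nabla f)\,dt,\qquad dP=-\nabla f\,dt+\frac3t\Big(\frac h2\nabla f-P\Big)dt+\sqrt h\,dW. \tag{1.3}
$$
Letting $t\to\infty$ in the coefficients yields the *frictionless SDE*, which corresponds to $\alpha=1$:
$$
dX=(P-h\nabla f)\,dt,\qquad dP=-\nabla f\,dt+\sqrt h\,dW. \tag{1.4}
$$

### 1.2 An intuitive analysis

The only damping left in (1.4) comes from the term $h\nabla^2f\,\dot X$, which has the wrong sign wherever $f$ is concave. However, along the undamped motion $\ddot X=-\nabla f$ we have
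$$
\frac d{dt}\langle\dot X,\nabla f\rangle=\langle \dot X,\nabla^2f\,\dot X\rangle-\|\nabla f\|^2 .
$$
On average, then, the Hessian term removes energy at the rate $h\|\nabla f\|^2$, with or without convexity. The noise supplies energy at the rate $hd/2$. Both rates are proportional to $h$, so they should balance when $\mathbb E\|\nabla f\|^2=d/2$, for every learning rate.

The damping is stronger in a sharp well than in a flat one, while the heating is the same. Sharp wells should therefore be colder and should collect more mass. We make both predictions precise.

### 1.3 Related work

Worst-case bounds for accelerated methods accumulate gradient errors [DGN14]. More is known for quadratic objectives [FB15], and noiseless NAG-C converges linearly under strong convexity [LSY24]. Stationary laws and contraction for constant momentum are studied in [CGZ19, GLZX19, Wu26]. Stochastic dynamics with vanishing friction and Hessian damping are treated for convex objectives in [MFAO24]. The samplers of [LZT22, Sha26] keep a positive friction and design the noise so as to target the Gibbs distribution. To our knowledge, no earlier work establishes an equilibrium for NAG-C with persistent noise on a non-convex objective. For the standard momentum, the escape-time analysis of [XWZSS22] finds no effect on the selection of flat minima once the learning rate is rescaled.

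Several of our tools have predecessors. The gradient identity is a fluctuation–dissipation relation in the spirit of [Yai19]. Our use of corrected energies and our argument for slow convergence follow the strategy of [Hai09]. The density in Theorem 4 is the one that classical stochastic averaging [RS86, FW98] suggests for the corresponding SDE; see [HLZ17] for a Hamiltonian view of the heavy ball. We prove it for the discrete algorithm, including the division of mass among wells. That step uses a mutual-information estimate, which is a discrete relative of the Fisher-information identity of [BBPS22].

### 1.4 Organization

Section 2 fixes the assumptions and quotes the ergodic theorems we use. Section 3 states the results. Section 4 treats the SDE, Section 5 treats the algorithm, and Section 6 computes the equilibrium. Section 7 lists what remains open.

## 2 Preliminaries

Throughout, $f\in C^\infty(\mathbb R^d)$ and $f(x)\to\infty$ as $\|x\|\to\infty$. After adding a constant, $f\ge1$. Set
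$$
H(x,v)=f(x)+\tfrac12\|v\|^2,\qquad \mathscr T=v\cdot\nabla_x-\nabla f\cdot\nabla_v,\qquad B_R=\{\|x\|\le R\}.
$$
Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Positive constants $c,C$ may change from line to line. They may depend on $s$ in Section 4, but not in Sections 5 and 6.

For the algorithm, put $v_k=(y_k-y_{k-1})/h$ and $Z_k=(y_k,v_k)$. The noise is $\xi(x,\zeta)=\nabla f(x)-\nabla f(x;\zeta)$, and $\xi_k=\xi(x_k,\zeta_k)$. The following assumption is used only for the algorithm.

**Assumption 2.1.**

1. The second and third derivatives of $f$ are bounded, and $\nabla^2f\succeq mI$ outside $B_R$ for some $m,R>0$.
2. Each $f(\cdot;\zeta)$ is $C^2$ with $\|\nabla^2f(\cdot;\zeta)\|\le L$. The noise is centered, and $\mathbb E e^{\langle u,\xi(x,\zeta)\rangle}\le e^{\kappa\|u\|^2/2}$ for some $\kappa$ and all $x,u$.
3. The $\zeta_k$ are i.i.d. in a standard Borel space and independent of $Z_1$, and $\mathbb EH(Z_1)^2<\infty$.

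This covers mini-batches from smooth finite sums whose gradients differ by bounded amounts. It also covers *additive noise*, $f(x;\zeta)=f(x)-\langle\zeta,x\rangle$, with $\zeta$ centered and sub-Gaussian.

**Ergodic theorems.** We use two classical results for Markov kernels on a Euclidean space.

- *Doob's theorem* [DZ96, KS15]. Suppose a Markov semigroup $Q_u$ is strong Feller, and $Q_u(z,\cdot)$ charges every nonempty open set for all $z$ and $u>0$. Then it has at most one invariant probability $\pi$. If $\pi$ exists, $\|Q_u(z,\cdot)-\pi\|_{\rm TV}\to0$ for every $z$.
- *Harris' theorem* [HM11]. Suppose $QV\le bV+C$ with $V\ge1$ and $b<1$. Suppose also that on each sublevel set of $V$ the measures $Q(z,\cdot)$ dominate a common nonzero measure. Then $Q$ has a unique invariant probability $\pi$, and $\|Q^n(z,\cdot)-\pi\|_{\rm TV}\le CV(z)e^{-cn}$.

We also need two elementary lemmas.

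**Lemma 2.2.** *Let $Z_t$ be a Markov process with transition kernels $Q_{t,t+u}$, whose laws are tight for large $t$. Suppose that, in total variation and locally uniformly in $z$, we have $Q_{t,t+u}(z,\cdot)\to Q_u(z,\cdot)$ as $t\to\infty$ for each large $u$, and $Q_u(z,\cdot)\to\pi$ as $u\to\infty$. Then the law of $Z_t$ converges to $\pi$ in total variation.*

*Proof.* For a compact set $\mathcal C$, the distance from the law of $Z_{t+u}$ to $\pi$ is at most
$$
\mathbb P(Z_t\notin\mathcal C)+\sup_{z\in\mathcal C}\|Q_u(z,\cdot)-\pi\|_{\rm TV}+\sup_{z\in\mathcal C}\|Q_{t,t+u}(z,\cdot)-Q_u(z,\cdot)\|_{\rm TV}.
$$
Choose $\mathcal C$ large, then $u$, then $t$. ∎

**Lemma 2.3.** *For all $R,M,\varepsilon>0$ there is $\psi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ with symmetric Jacobian such that $\nabla\psi=-MI$ on $B_R$ and $\nabla\psi\preceq\varepsilon I$ everywhere.*

*Proof.* Take $\psi(x)=-M\chi(\delta\log(\|x\|/R))\,x$. Then $\nabla\psi=-M\chi I-M\delta\chi'\,xx^\top/\|x\|^2$, and a small $\delta>0$ suffices. ∎

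## 3 Main Results

### 3.1 Convergence to equilibrium

Our first result needs no convexity and no condition on the Hessian.

**Theorem 1.** *Fix $s>0$ and any initial law for (1.3).*

*(a) If $\liminf_{\|x\|\to\infty}\|\nabla f\|^2>d/2$, then (1.4) has a unique invariant probability $\pi$. The law of the solution of (1.3) converges to $\pi$ in total variation, and*
$$
\int\|\nabla f\|^2\,d\pi=\frac d2. \tag{3.1}
$$

*(b) If $\limsup_{\|x\|\to\infty}\|\nabla f\|^2<d/2$, then (1.4) has no invariant probability. For every $R$, the solution of (1.3) satisfies $T^{-1}\int_{t_0}^T\mathbb P(X_t\in B_R)\,dt\to0$.*

The Villani conditions require $\|\nabla f\|^2/s-\Delta f\to\infty$ and $\|\nabla^2f\|\le C(1+\|\nabla f\|)$. They force $\|\nabla f\|\to\infty$, so (a) applies under them. For the Lipschitz loss $G\sqrt{1+\|x\|^2}$ there is a transition at $G^2=d/2$, although (1.2) exists for every $G>0$.

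### 3.2 Linear convergence

At $\alpha=1$, the Villani conditions no longer guarantee a linear rate. Let $Q_u$ be the semigroup of (1.4).

**Theorem 2.** *Fix $s>0$.*

*(a) If $\liminf_{\|x\|\to\infty}\|\nabla f\|^4/f>0$, then there is $\lambda>0$ such that $\|Q_u(z,\cdot)-\pi\|_{\rm TV}\le C(z)e^{-\lambda u}$ for all $z$ and $u\ge0$.*

*(b) If $f(x)=\|x\|^q+\mathrm{const}$ outside a ball, with $1<q<4/3$, then this bound fails for every $z$ and every $\lambda>0$.*

Thus objectives equal to $\|x\|^q$ at infinity satisfy the Villani conditions for all $q>1$, but converge linearly exactly when $q\ge4/3$.

### 3.3 Discretization

The next result concerns the iterates themselves and has no finite time horizon.

**Theorem 3.** *Under Assumption 2.1, there are $s_0,c,C>0$ such that the following hold for all $s\le s_0$ and all sequences $\alpha_k\in[0,1]$.*

*(a) For every $k\geq1$, $\ \mathbb EH(Z_k)^2\le C(1-cs)^{k-1}\mathbb EH(Z_1)^2+C$.*

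*(b) For every $N\ge1$, with $C'$ depending also on $\mathbb EH(Z_1)^2$,*
$$
\bigg|\frac1N\sum_{k=1}^N\mathbb E\Big[\|\nabla f(x_k)\|^2-\frac12\|\xi_k\|^2\Big]\bigg|\le C'\bigg(\sqrt s+\frac{1+\sum_{k\le N}(1-\alpha_k)}{sN}\bigg). \tag{3.2}
$$

*(c) If the noise is additive and nondegenerate Gaussian, and $\alpha_k\to\alpha$, then the law of $Z_k$ converges in total variation. The limit depends on the schedule only through $\alpha$, and not on the initialization.*

For NAG-C the last term of (3.2) is $O(\log N/(sN))$. So the noise does not accumulate, but reducing the learning rate does not remove it either.

### 3.4 The equilibrium at small learning rates

Now let $d=1$, let $f$ be a Morse function, and assume that $\sigma^2(x)=\mathbb E\,\xi(x,\zeta)^2$ is positive everywhere. Fix $E_*$ above all critical values of $f$. For $f(x)<E<E_*$, let $J(x,E)$ be the connected component of $\{f<E\}$ containing $x$. For $E\ge E_*$, let it be the interval $\{f<E\}$. Given $\gamma\ge0$, define
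$$
\theta(x,E)=2\,\frac{\int_{J(x,E)}(\gamma+f'')\sqrt{E-f}\,dy}{\int_{J(x,E)}\sigma^2\sqrt{E-f}\,dy},\qquad
\Phi(x,v)=\int_{E_*}^{H(x,v)}\theta(x,E)\,dE. \tag{3.3}
$$
Changing $E_*$ adds a constant to $\Phi$. The function $\theta$ is bounded for bounded $E$. For each $\varepsilon>0$, the intervals $J(x,E)$ with $E>f(x)+\varepsilon$ do not change under a small change of $x$. Hence $\Phi$ is continuous. Also $\theta>0$, because integration by parts gives
$$
\int_Jf''\sqrt{E-f}\,dy=\int_J\frac{(f')^2}{2\sqrt{E-f}}\,dy. \tag{3.4}
$$

**Theorem 4.** *In this setting, let Assumption 2.1 hold. For each small $s$, suppose that $\alpha_k\in(0,1]$, that $\alpha_k\to1-\gamma s$, and that some $Z_{k_0}$ has a bounded density. Let $\pi_s$ be any weak limit point of $N^{-1}\sum_{k\le N}\mathrm{Law}(Z_k)$ as $N\to\infty$. Then, as $s\to0$, $\pi_s$ converges weakly to the probability with density proportional to $e^{-\Phi}$.*

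NAG-C is the case $\gamma=0$. For mini-batch noise, the density hypothesis can be met by drawing the initial position and velocity at random. For additive Gaussian noise it holds automatically with $k_0=3$, and $\pi_s$ is the limit in Theorem 3(c). With independent Gaussian coordinates, the theorem extends by taking products to separable objectives in any dimension.

When $\sigma$ is constant, the inverse temperature takes the form
$$
\theta(x,E)=\frac2{\sigma^2}\big(\gamma+\overline{f''}(x,E)\big),
$$
where the bar denotes the average over $J(x,E)$ with weight $\sqrt{E-f}$. For $\sigma=1$, the first term alone gives (1.2), since $1/\beta\to\gamma$. This agrees with the comparison in [Shi21] when $(1-\alpha)/s$ is much larger than the curvature. For NAG-C, only the curvature term remains.

**Corollary 3.1.** *Let $\gamma=0$, and let the noise be additive with variance $\sigma^2$.*

*(a) As $\sigma\to0$, the law in Theorem 4 concentrates at those local minima $a$ that maximize*
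$$
D(a)=\int_{f(a)}^{E_*}\overline{f''}(a,E)\,dE .
$$

*(b) Fix $\sigma>0$, any local minimum $a$, and $\varepsilon>0$. There is a smooth Morse function $\tilde f$ with the same critical points as $f$, equal to $f$ outside $I=[a-\varepsilon,a+\varepsilon]$, such that $|\tilde f-f|\le\varepsilon$ and the law in Theorem 4 for $\tilde f$ gives mass at least $1-\varepsilon$ to $I\times\mathbb R$.*

At low temperature, a Gibbs distribution ranks minima by their depth $E_*-f(a)$. NAG-C weights each unit of depth by the mean curvature.

## 4 Proof of the Convergence in Continuous Time

### 4.1 Generators and basic estimates

Write $Z=(X,P)$ and $H=H(x,p)$. The generators of (1.4) and (1.3) are
$$
\mathscr L=(p-h\nabla f)\cdot\nabla_x-\nabla f\cdot\nabla_p+\frac h2\Delta_p,\qquad \mathscr L_t=\mathscr L+\frac3t\Big(\frac h2\nabla f-p\Big)\cdot\nabla_p .
$$
We set $\mathscr L_\infty=\mathscr L$. For a smooth function $\Theta$ of one variable,
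$$
\mathscr L_t\Theta(V)=\Theta'(V)\mathscr L_tV+\frac h2\Theta''(V)\|\nabla_pV\|^2. \tag{4.1}
$$
Direct calculation gives
$$
\mathscr LH=h\Big(\frac d2-\|\nabla f\|^2\Big),\qquad \mathscr L_tH\le\frac{hd}2-h\Big(1-\frac{3h}{16t}\Big)\|\nabla f\|^2\le\frac{hd}{2}. \tag{4.2}
$$
Starting from $z$, either process therefore reaches $\{H\ge\ell\}$ within time $u$ with probability at most $(H(z)+hdu/2)/\ell$. In particular, neither explodes.

**Lemma 4.1.** *For $u>0$, the kernel $Q_u$ has a jointly continuous density and charges every nonempty open set. Moreover, $Q_{t,t+u}\to Q_u$ as in Lemma 2.2. If an invariant probability $\pi$ exists, then it is unique, has full support, and $Q_u\to\pi$ as in Lemma 2.2.*

*Proof.* The bracket of $\partial_{p_i}$ with the drift is $\partial_{x_i}$. Hörmander's theorem thus gives a smooth density [IK74]. Every smooth path $x(t)$, with $p=\dot x+h\nabla f(x)$, solves (1.4) for a suitable control in place of $\dot W$. Such paths join any two points in any positive time, so the support theorem gives the claim on open sets.

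By Scheffé's lemma, $Q_u(z,\cdot)$ is continuous in $z$ in total variation. Doob's theorem applies. The distance to $\pi$ is continuous in $z$ and nonincreasing in $u$, so Dini's theorem makes the convergence locally uniform.

Finally, the two drifts differ only in the noisy coordinate, and by $O(1/t)$ on $\{H\le\ell\}$. By Girsanov's theorem and Pinsker's inequality, the laws of the processes stopped at level $\ell$ are within $C_\ell\sqrt u/t$ of each other. Let $t\to\infty$ and then $\ell\to\infty$. ∎

Formula (4.2) gives no useful sign when $x$ is bounded and $p$ is large. The next lemma repairs this, using the fact that a fast particle crosses a ball quickly.

**Lemma 4.2.** *For all $R,M,\varepsilon>0$ there are a compact set $\mathcal C$ and a smooth function $K$, with $K$ and $\nabla_pK$ bounded, such that*
$$
\mathscr L_tK\le\varepsilon-M\mathbf 1_{B_R}(x)+C\mathbf 1_{\mathcal C}\qquad\text{for all }t\in[t_0,\infty].
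$$

*Proof.* Take $\psi$ from Lemma 2.3 with parameters $R,2M,\varepsilon/2$, and put $K=\langle\psi(x),p\rangle/(1+\|p\|^2)$. Uniformly in $t$,
$$
\mathscr L_tK=\frac{\langle p,\nabla\psi\,p\rangle}{1+\|p\|^2}+O\Big(\frac{\mathbf 1_{\operatorname{supp}\psi}(x)}{1+\|p\|}\Big).
$$
The first term is at most $\varepsilon/2$ everywhere, and at most $-M$ when $x\in B_R$ and $\|p\|\ge1$. The second is at most $\varepsilon/2$ outside a compact set. ∎

**Lemma 4.3.** *Let $V>0$ be smooth, tend to infinity at infinity, and satisfy $\mathscr LV>0$ outside a compact set. Then every invariant probability $\pi$ satisfies $\int V^{-1}\|\nabla_pV\|^2d\pi=\infty$.*

*Proof.* Choose $\ell_0$ such that $\mathscr LV>0$ on $\{V\ge\ell_0\}$. Take $\Theta$ with $\Theta'(r)=(1-\chi(r/\ell_0))\chi(r/\ell)$. Since $\Theta(V)$ is constant outside a compact set, $\int\mathscr L\Theta(V)\,d\pi=0$. The first factor of $\Theta'$ is nondecreasing, so (4.1) gives
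$$
\int\Theta'(V)\,\mathscr LV\,d\pi\le C\int_{V\ge\ell}V^{-1}\|\nabla_pV\|^2\,d\pi ,
$$
with $C$ independent of $\ell$. As $\ell\to\infty$, the left side increases to a positive limit because $\pi$ has full support. So the right side does not tend to zero. ∎

### 4.2 Proof of Theorem 1

**(a)** By (4.2), there are $R,\varepsilon,t_1$ such that $\mathscr L_tH\le-4\varepsilon$ for $x\notin B_R$ and $t\ge t_1$. Take $K$ from Lemma 4.2 with $M=hd/2+4\varepsilon$. Choose the constant in $V=H+K+\mathrm{const}$ so that $V\ge H$. Then
$$
\mathscr L_tV\le-3\varepsilon+C\mathbf 1_{\mathcal C},\qquad\|\nabla_pV\|^2\le CV\qquad(t_1\le t\le\infty).
$$

To prove tightness, fix $T>t_1$ and $\ell>0$. Put $b(t)=\ell+\varepsilon(T-t)$ and $F=(V/b)^{1+\delta}$. For small $\delta>0$, independent of $T$ and $\ell$, we have on $\{V\le b\}$
$$
(\partial_t+\mathscr L_t)F=\frac{(1+\delta)V^\delta}{b^{1+\delta}}\Big(\frac{\varepsilon V}b+\mathscr L_tV+\frac{\delta h\|\nabla_pV\|^2}{2V}\Big)\le\frac C{b^{1+\delta}} .
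$$
Stop the process when $V\ge b$, at which time $F\ge1$. If $V(Z_T)\ge\ell$, this happens by time $T$. Itô's formula yields
$$
\mathbb P\big(V(Z_T)\ge\ell\mid Z_{t_1}=z\big)\le(V(z)/\ell)^{1+\delta}+C\ell^{-\delta},
$$
uniformly in $T$. Thus both (1.3) and (1.4) are tight. The Krylov–Bogoliubov argument gives an invariant probability $\pi$ for (1.4). Lemmas 4.1 and 2.2 give uniqueness and convergence.

For (3.1), integrate (4.1) against $\pi$, with $V=H$ and $\Theta'=\chi(\cdot/\ell)$:
$$
\int\chi(H/\ell)\Big(\frac d2-\|\nabla f\|^2\Big)d\pi=-\frac1{2\ell}\int\chi'(H/\ell)\|p\|^2d\pi=O\big(\pi(H\ge\ell)\big).
$$
Let $\ell\to\infty$ and use monotone convergence.

**(b)** Now $\mathscr LH\ge2\varepsilon$ for $x$ outside some ball, and $\mathscr LH$ is bounded below. For $M$ large in Lemma 4.2, $V=H-K+\mathrm{const}\ge H$ satisfies $\mathscr LV\ge\varepsilon$ outside a compact set. Since $V^{-1}\|\nabla_pV\|^2$ is bounded, Lemma 4.3 excludes an invariant probability.

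Let $\nu$ be a vague limit point of the time averages of the laws of (1.3). For continuous compactly supported functions $\phi\ge0$ and $0\le\omega\le1$, Lemma 4.1 gives
$$
\mathbb E\phi(Z_{t+u})\ge\mathbb E(\omega\,Q_u\phi)(Z_t)-o(1)\qquad(t\to\infty).
$$
Averaging in $t$ and letting $\omega\uparrow1$, we get $\nu\ge\nu Q_u$. These measures have the same finite mass, so $\nu$ is invariant, and hence $\nu=0$. The expected fraction of time spent in any compact subset of phase space therefore tends to zero.

Finally, apply Itô's formula to the bounded function $K$ of Lemma 4.2, with $M=1$ and arbitrary $R,\varepsilon$. It gives
$$
\limsup_{T\to\infty}\frac1T\int_{t_0}^T\mathbb P(X_t\in B_R)\,dt\le\varepsilon .
$$
Let $\varepsilon\to0$. ∎

### 4.3 Proof of Theorem 2

Both parts use the identity
$$
\mathscr L\langle x,p\rangle=\|p\|^2-h\langle p,\nabla f\rangle-\langle x,\nabla f\rangle. \tag{4.3}
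$$

**(a)** The hypothesis gives $\sqrt f\le C(1+\|\nabla f\|^2)$. Outside a ball, unit-speed steepest descent decreases $f^{3/4}$ at a rate bounded below. It therefore reaches that ball after a length at most $Cf(x)^{3/4}$, so $\|x\|\le Cf^{3/4}$.

Put $K=\langle x,p\rangle/\sqrt H$. Then $|K|\le CH^{3/4}$ and $\|\nabla_pK\|\le CH^{1/4}$. Moreover,
$$
\frac{|\langle x,\nabla f\rangle|}{\sqrt H}\le Cf^{1/4}\|\nabla f\|\le C(1+\|\nabla f\|^2),\qquad|\mathscr LH^{-1/2}|\le\frac{C(1+\|\nabla f\|^2)}{H^{3/2}}.
$$
The product rule and (4.3) now give $\mathscr LK\ge\|p\|^2/\sqrt H-C(1+\|\nabla f\|^2)$. For small $\varepsilon$, the function $V=H-\varepsilon K$ is comparable to $H$, and
$$
\mathscr LV\le C-c\big(\sqrt f+\|p\|^2/\sqrt H\big)\le C-c\sqrt H .
$$
Hence $U=\sqrt V$ has bounded $p$-gradient and satisfies $\mathscr LU\le-c$ outside a compact set. By (4.1), $\mathscr Le^{\tau U}\le C-ce^{\tau U}$ for small $\tau>0$.

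The density of $Q_1$ is bounded below on a product of two balls. The probability of reaching the first ball at time one is positive and continuous in the starting point. Thus $Q_2$ satisfies the minorization in Harris' theorem on every compact set, and (a) follows.

**(b)** As $H\to\infty$, we have $\|x\|=o(H)$, $\|\nabla f\|^2=o(\sqrt H)$, and $\langle x,\nabla f\rangle=qf+O(1)$. For $K=\langle x,p\rangle/H$, equations (4.1)–(4.3) give
$$
K=o(\sqrt H),\quad\nabla_pK=o(1),\quad\mathscr LK=\frac{\|p\|^2-qf}H+o(1),\quad\mathscr L\sqrt H=o(1).
$$
Given $\tau>0$, set $U=\tau\sqrt H-h\tau^2K/16$. Then
$$
e^{-U}\mathscr Le^U=\frac{h\tau^2}{16}\cdot\frac{\|p\|^2+qf}H+o(1),
$$
which is positive outside a compact set. Since $\nabla_pU$ is bounded, Lemma 4.3 shows that $\int e^Ud\pi=\infty$. As $\tau$ is arbitrary, $\sqrt H$ has no exponential moment under $\pi$. So for each $\tau>0$ there are $\ell_n\to\infty$ with $\pi(\sqrt H>\ell_n)\ge e^{-\tau\ell_n}$.

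On the other hand, $\mathscr Le^{\sqrt H}\le C_0e^{\sqrt H}$, so $Q_u(z,\{\sqrt H>\ell\})\le C(z)e^{C_0u-\ell}$. At the times $u_n=\ell_n/(2C_0)$ we obtain
$$
\|Q_{u_n}(z,\cdot)-\pi\|_{\rm TV}\ge e^{-2C_0\tau u_n}-C(z)e^{-C_0u_n}.
$$
Taking $\tau$ small rules out any given rate $\lambda>0$. ∎

## 5 Proof of the Discrete Estimates

Let $\mathbb E_k$ denote expectation given $Z_1,\dots,Z_k$. For one step, write
$$
(y,v)=Z_k,\quad w=\alpha_kv,\quad x=x_k=y+hw,\quad g=\nabla f(x),\quad G=g-\xi_k .
$$
Then (1.1) becomes
$$
v_{k+1}=w-hG,\qquad y_{k+1}=y+hv_{k+1}=x-sG. \tag{5.1}
$$
Under Assumption 2.1, $H(z)$ is comparable to $1+\|z\|^2$, and $cf-C\le\|\nabla f\|^2\le Cf$. All moments of the noise are bounded uniformly in $x$.

### 5.1 A family of energies

For a $C^1$ vector field $\psi$ with bounded derivative, put $\mathcal E_\psi(y,v)=H(y,v)+h\langle\psi(y),v\rangle$.

**Lemma 5.1.** *For $s\le1$,*
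$$
\begin{aligned}
\mathbb E_k\mathcal E_\psi(Z_{k+1})-\mathcal E_\psi(Z_k)={}&-(1-\alpha_k)\Big(\frac{1+\alpha_k}2\|v\|^2+h\langle\psi(y),v\rangle\Big)\\
&-s\int_0^1\big\langle w,(t\nabla^2f-\nabla\psi)(y+thw)\,w\big\rangle\,dt\\
&-\frac s2\|g\|^2-s\langle\psi(x),g\rangle+\frac s2\mathbb E_k\|\xi_k\|^2+O\big(h^3H(Z_k)\big).
\end{aligned}
$$

*Proof.* The first line is $\mathcal E_\psi(y,w)-\mathcal E_\psi(y,v)$. From (5.1),
$$
\begin{aligned}
\mathbb E_kf(y_{k+1})&=f(x)-s\|g\|^2+O(s^2H),\\
\tfrac12\mathbb E_k\|v_{k+1}\|^2&=\tfrac12\|w\|^2-h\langle w,g\rangle+\tfrac s2\big(\|g\|^2+\mathbb E_k\|\xi_k\|^2\big),\\
h\,\mathbb E_k\langle\psi(y_{k+1}),v_{k+1}\rangle&=h\langle\psi(x),w\rangle-s\langle\psi(x),g\rangle+O(h^3H).
\end{aligned}
$$
Add these and subtract $\mathcal E_\psi(y,w)$. By Taylor's formula, the quantity $f(x)-f(y)-h\langle w,g\rangle+h\langle\psi(x)-\psi(y),w\rangle$ equals the second line of the statement. ∎

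### 5.2 Proof of Theorem 3

**(a)** Take $\psi$ from Lemma 2.3 with $M=L+m$ and $\varepsilon=m/4$, and let $V_k=\mathcal E_\psi(Z_k)$. For small $s$, $V_k$ is comparable to $H(Z_k)$.

For $t\in[0,1]$, we have $t\nabla^2f-\nabla\psi\succeq m(t-\frac14)I$ both inside and outside $B_R$. The second line of Lemma 5.1 is therefore at most $-ms\|w\|^2/4$. Since $\psi$ has compact support, the first line is at most $-(1-\alpha_k)\|v\|^2/4+Cs$, and $\langle\psi,\nabla f\rangle$ is bounded. Also
$$
(1-\alpha_k)+ms\alpha_k^2\ge cs,\qquad\|g\|^2\ge\tfrac12\|\nabla f(y)\|^2-L^2s\|v\|^2 .
$$
For small $s$, these bounds give
$$
\mathbb E_kV_{k+1}\le(1-cs)V_k+Cs. \tag{5.2}
$$

Next, $Z_{k+1}-\mathbb E_kZ_{k+1}=(s\xi_k,h\xi_k)$ and $\|\nabla\mathcal E_\psi(z)\|\le C(1+\|z\|)$. So the conditional variance of $V_{k+1}$ is at most $CsV_k$. Together with (5.2), this gives $\mathbb E_kV_{k+1}^2\le(1-cs)V_k^2+Cs$ with new constants. Iteration proves (a).

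**(b)** Take $\psi=\nabla f/2$. Since $\int_0^1(t-\frac12)\,dt=0$ and the Hessian is Lipschitz, the second line of Lemma 5.1 is $O(h^3\|w\|^3)$. Hence
$$
\mathbb E_k\mathcal E_\psi(Z_{k+1})-\mathcal E_\psi(Z_k)=-s\Big(\|g\|^2-\frac12\mathbb E_k\|\xi_k\|^2\Big)+O\big((1-\alpha_k)H+h^3H^{3/2}\big).
$$
Take expectations, sum over $k\le N$, divide by $sN$, and use (a).

**(c)** Given $Z_k$, the path $(y_{k+1},\dots,y_{k+n})$ has a density that is a product of Gaussian densities. It is positive, bounded, and jointly continuous in the path, the starting point, and the momentum coefficients.

For constant $\alpha$, the two-step kernel thus satisfies the minorization on compact sets, and Harris' theorem applies by (5.2). Scheffé's lemma gives the convergence of the $n$-step kernels required in Lemma 2.2. Part (a) gives tightness, and Lemma 2.2 completes the proof. ∎

## 6 Computation of the Equilibrium

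Let $d=1$. By Theorem 3(a), the limit points $\pi_s$ exist and satisfy $\int H^2d\pi_s\le C$. It suffices to identify an arbitrary weak limit $\pi_0$ of $\pi_s$ along a sequence $s\to0$.

For fixed $s$, the time averages ignore finitely many steps. We may therefore assume that $|1-\alpha_k-\gamma s|\le h^3$ and $\mathbb EH(Z_k)^2\le C$. With $f'$ and $f''$ evaluated at $y=y_k$, equation (5.1) gives
$$
\begin{aligned}
y_{k+1}-y&=hv+h^2(\xi_k-f')+O(h^3H),\\
v_{k+1}-v&=h(\xi_k-f')-h^2(\gamma+f'')v+O(h^3H).
\end{aligned}\tag{6.1}
$$
To first order, it gives $Z_{k+1}-Z_k=h(v,\xi_k-f')+O(h^2(\sqrt H+|\xi_k|))$. The function $\sigma^2$ is bounded and Lipschitz, so $\mathbb E_k\xi_k^2=\sigma^2(y)+O(h|v|)$.

### 6.1 The averaged equation

**Lemma 6.1.** *The measure $\pi_0$ is invariant under the Hamiltonian flow of $H$. For every $\phi\in C_c^\infty(\mathbb R^2)$ with $\mathscr T\phi=0$,*
$$
\int\Big(\frac{\sigma^2}2\phi_{vv}-(\gamma+f'')\,v\,\phi_v\Big)d\pi_0=0. \tag{6.2}
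$$

*Proof.* For any $\phi\in C_c^\infty$, Taylor's formula and (6.1) give
$$
\mathbb E_k\phi(Z_{k+1})-\phi(Z_k)=h\mathscr T\phi+h^2\mathscr R\phi+O(h^3H^{3/2}),
$$
where
$$
\mathscr R\phi=\frac12\mathscr T^2\phi+\frac12\big(f''v\phi_v-f'\phi_y\big)+\frac{\sigma^2}2\phi_{vv}-(\gamma+f'')v\phi_v .
$$
Here we used that the Hessian of $\phi$, evaluated twice on $(v,-f')$, equals $\mathscr T^2\phi+f'\phi_y+f''v\phi_v$. The left side telescopes in expectation, so
$$
\int(\mathscr T\phi+h\mathscr R\phi)\,d\pi_s=O(h^2).
$$
First, this gives $\int\mathscr T\phi\,d\pi_0=0$ for all $\phi\in C_c^\infty$. Composition with the flow preserves $C_c^\infty$, so $\pi_0$ is invariant.

Second, if $\mathscr T\phi=0$, it gives $\int\mathscr R\phi\,d\pi_0=0$. In that case $\mathscr T\phi_v=-\phi_y$, so $f''v\phi_v-f'\phi_y=\mathscr T(f'\phi_v)$. This term has integral zero, and (6.2) follows. ∎

### 6.2 An information inequality

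Lemma 6.1 does not determine how the mass is divided among the wells. For that we need regularity across the level sets that separate them. Each step contracts volume by only $O(s)$, so the new state can carry only $O(s)$ information about the latest sample. This forces smoothness in the velocity.

**Lemma 6.2.** *There is $C$ such that, for all $\varphi\in C_c^\infty(\mathbb R^2)$,*
$$
\Big|\int\sigma^2\,\varphi_v\,d\pi_0\Big|\le C\|\varphi\|_{L^2(\pi_0)}. \tag{6.3}
$$

*Proof.* Fix $s$ with $sL<1$. Given $\zeta_k$, the step $Z_k\mapsto Z_{k+1}$ consists of the map
$$
(y,v)\mapsto\big(y,\ \alpha_kv-hf'(y+\alpha_khv;\zeta_k)\big)
$$
followed by a shear. It is a diffeomorphism with Jacobian $j_k\in[\alpha_k(1-sL),\,1+sL]$.

Let $\mathcal S$ denote differential entropy, and let $I_k$ be the mutual information between $\zeta_k$ and $Z_{k+1}$. The bounded density gives $\mathcal S(Z_{k_0})>-\infty$. The moment bound gives $\sup_{k\ge k_0}\mathcal S(Z_k)<\infty$. Since $\zeta_k$ is independent of $Z_k$, the change of variables formula gives, inductively for $k\ge k_0$,
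$$
\mathcal S(Z_{k+1})=\mathcal S(Z_{k+1}\mid\zeta_k)+I_k=\mathcal S(Z_k)+\mathbb E\log j_k+I_k,
$$
with every term finite. Summing, we obtain
$$
\limsup_{N\to\infty}\frac1N\sum_{k=k_0}^NI_k\le-\log\big((1-\gamma s)(1-sL)\big)\le Cs. \tag{6.4}
$$

Let $\mathsf Q$ be the law of $\zeta$. For any other law $\mathsf Q'$ and any real $u$, the variational formula for relative entropy gives
$$
u\int\xi(y,\cdot)\,d\mathsf Q'\le\mathrm{KL}(\mathsf Q'\|\mathsf Q)+\frac{\kappa u^2}2 .
$$
Optimizing in $u$ yields $(\int\xi(y,\cdot)\,d\mathsf Q')^2\le2\kappa\,\mathrm{KL}(\mathsf Q'\|\mathsf Q)$.

Take $y=y_{k+1}$, and take $\mathsf Q'$ to be the conditional law of $\zeta_k$ given $Z_{k+1}$. The expected relative entropy is $I_k$. By the Cauchy–Schwarz inequality,
$$
\big|\mathbb E[\xi(y_{k+1},\zeta_k)\varphi(Z_{k+1})]\big|\le\big(2\kappa I_k\,\mathbb E\varphi(Z_{k+1})^2\big)^{1/2}. \tag{6.5}
$$

On the other hand, $|\xi(y_{k+1},\zeta_k)-\xi_k|\le2Ls|G|$. Expanding $\varphi$ to first order and using $\mathbb E_k\xi_k=0$, we find
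$$
\mathbb E[\xi(y_{k+1},\zeta_k)\varphi(Z_{k+1})]=h\,\mathbb E[\sigma^2(y_k)\varphi_v(Z_k)]+O(h^2).
$$
Average (6.5) over $k$, apply the Cauchy–Schwarz inequality and (6.4), and divide by $h$. The result is
$$
\Big|\int\sigma^2\varphi_v\,d\pi_s\Big|\le C\|\varphi\|_{L^2(\pi_s)}+C_\varphi h,
$$
with $C$ independent of $\varphi$. Let $s\to0$. ∎

### 6.3 Proof of Theorem 4

**Step 1: level sets have no mass.** Fix $E$. Take $\omega\in C_c^\infty(\mathbb R^2)$ with $\omega\ge0$ and $\omega=1$ on $\{H=E\}$, and set
$$
\varphi(y,v)=\omega(y,v)\int_0^v\chi\big(|H(y,u)-E|/\varepsilon\big)\,du .
$$
The integral is $O(\sqrt\varepsilon)$ uniformly. Hence $|\varphi|\le C\sqrt\varepsilon$ and $\varphi_v\ge\mathbf 1_{\{H=E\}}-C\sqrt\varepsilon$. Since $\sigma^2>0$, letting $\varepsilon\to0$ in (6.3) gives $\pi_0(H=E)=0$.

**Step 2: the density between critical levels.** Remove from the plane the level sets of $H$ at the critical values of $f$. What remains is a finite union of open annuli, exactly one of which is unbounded.

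Each annulus $\mathcal A$ is filled by periodic orbits, one for each $E$ in an open interval. The orbit of energy $E$ lies over the closure of a component $J$ of $\{f<E\}$. In energy–time coordinates, Lebesgue measure is $dE\,dt$. By flow invariance, $\pi_0=\nu(dE)\,dt$ on $\mathcal A$ for some measure $\nu$. Define
$$
\begin{aligned}
A(E)&=\oint\sigma^2v^2\,dt=2\int_J\sigma^2\sqrt{2(E-f)}\,dy,\\
B(E)&=\oint(\gamma+f'')v^2\,dt=2\int_J(\gamma+f'')\sqrt{2(E-f)}\,dy .
\end{aligned}
$$
Then $A$ is positive and $C^1$, with $A'=\oint\sigma^2dt$, and $2B/A=\theta$.

Let $\eta$ be smooth with compact support in the energy interval. Put $\phi=-\int_H^\infty\eta$ on $\mathcal A$, and extend it by a constant inside $\mathcal A$ and by zero outside. Then $\phi\in C_c^\infty$ and $\mathscr T\phi=0$. Equation (6.2) becomes
$$
\int\Big(\frac12(A\eta)'-B\eta\Big)d\nu=0 .
$$
By approximation this holds for all $\eta\in C_c^1$, so $\nu'=-\theta\nu$ in the sense of distributions. On $\mathcal A$, the function $\Phi$ depends only on $E$ and has derivative $\theta$. Therefore $\pi_0$ has density $C_{\mathcal A}e^{-\Phi}$ on $\mathcal A$, for some constant $C_{\mathcal A}\ge0$.

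**Step 3: the constants agree.** By Steps 1 and 2, $\pi_0$ has a locally bounded density $\rho$ on the whole plane. Inequality (6.3) then shows that $\partial_v(\sigma^2\rho)\in L^2_{\rm loc}$.

For almost every $y$, the function $v\mapsto\rho(y,v)e^{\Phi(y,v)}$ therefore agrees almost everywhere with a continuous function. It takes only the finitely many values $C_{\mathcal A}$, so it is constant. Every vertical line enters the unbounded annulus, so the constant is the same on all these lines. Thus $\rho\propto e^{-\Phi}$, and normalization determines $\pi_0$. ∎

### 6.4 Proof of Corollary 3.1

**(a)** The function $\sigma^2\Phi$ is continuous and does not depend on $\sigma$. It is nonnegative outside the compact set $\{H\le E_*\}$, and it equals $-2D(a)<0$ at $(a,0)$ for each local minimum $a$.

Consider any other point $(x,v)$ of that compact set. Descending from $x$ leads to a local minimum $a$ with $f(a)<H(x,v)$ and $J(a,E)=J(x,E)$ for all $E>H(x,v)$. Since $\theta>0$, we have $\Phi(a,0)<\Phi(x,v)$. So the minimizers of $\Phi$ are exactly the points $(a,0)$ with $D(a)$ maximal, and Laplace's principle gives the claim.

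**(b)** Decrease $\varepsilon$ so that $\varepsilon<1$ and $f''>0$ on $I$, and take $E_*>\max_If$. Let $b\in C_c^\infty(-1,1)$ be even, nonincreasing on $[0,\infty)$, and equal to $1-t^2$ for $|t|\le\frac12$. For $r<\varepsilon/2$, set
$$
f_r(x)=f(x)-\varepsilon\,b\big((x-a)/r\big).
$$
This is a Morse function with the same critical points as $f$, and Theorem 4 applies to it. Below, $H,J,\theta,\Phi$ refer to $f_r$, and the constants do not depend on $r$.

*Mass near $a$.* For $f(a)-\varepsilon<E<f(a)-3\varepsilon/4$, the interval $J(a,E)$ lies in $\{|x-a|<r/2\}$, where $f_r''\ge2\varepsilon/r^2$. Hence $\theta(a,E)\ge c/r^2$ at these energies, and $\theta>0$ at all higher ones. The set $\{|x-a|<r/2,\ H<f(a)-7\varepsilon/8\}$ has area at least $cr$, and $-\Phi\ge c/r^2$ on it. So
$$
\int_{I\times\mathbb R}e^{-\Phi}\ge cr\,e^{c/r^2}.
$$

*Mass elsewhere.* Let $x\notin I$ and $f(x)<E<E_*$. If $J(x,E)$ misses $[a-r,a+r]$, then $\theta\le C$. Otherwise it contains $[a+\varepsilon/2,a+\varepsilon]$ or $[a-\varepsilon,a-\varepsilon/2]$. The denominator in (3.3) is then at least $c$, and the numerator is at most $C\int_J|f_r''|\le C/r$. Thus $-\Phi\le C/r$ on $\{x\notin I,\ H\le E_*\}$.

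For $E\ge E_*$, formula (3.4) bounds the numerator below by $cE^{-1/2}\int_{J\setminus I}(f')^2\ge cE$. The denominator is at most $CE$. Hence $\Phi\ge c(H-E_*)$ on $\{H\ge E_*\}$, and altogether
$$
\int_{I^c\times\mathbb R}e^{-\Phi}\le Ce^{C/r}.
$$
The ratio of this mass to the mass near $a$ tends to zero as $r\to0$. Take $\tilde f=f_r$ with $r$ small. ∎

## 7 Conclusion

Nesterov's momentum can reach an equilibrium without friction, because its gradient correction dissipates energy on average even where the objective is not convex. In that equilibrium the mean squared gradient is half the noise variance. In dimension one the temperature is set by curvature, and the preferred minimum need not be the global one.

Three questions remain. First, our explicit density covers dimension one and, with Gaussian noise, separable objectives. In general the Hamiltonian flow may have conserved quantities besides the energy, and we have not identified the limit. Second, the thresholds $d/2$ and $4/3$ are proved for the SDE, while our results for the algorithm assume strong convexity outside a ball. Third, we have not determined how the rate of convergence in total variation depends on $s$. The averaged equation suggests a relaxation time of order $1/s$ iterations.
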